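\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent{\bf Proof :}\ }{\hfill$\blacksquare$\par\medskip}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Na{\mathcal{N}}

\title{Lower Snell envelope and stopping games\\ with unbounded multiplicative criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a stopping cost, and zero-sum stopping games, when payoffs are multiplied by a product of arbitrary nonnegative potentials along a Markov path. The mean of this product may be exponentially larger than the value, so that no change of measure makes the payoffs comparable to the value. We construct a nested particle scheme which computes the value with relative error $\varepsilon$, on any state space, at a cost polynomial in the horizon, in $1/\varepsilon$ and in a parameter $\kappa$. It requires an approximation of the value function within a factor $\kappa$, and a second moment bound $\kappa$ on a single transition. Both hold automatically, for every chain and all potentials, if the two stopping payoffs lie in $[1/\kappa,1]$. For games on binary paths described by circuits, we deduce that relative approximation of the value is polynomially equivalent to relative approximation of the probability of an event described by a circuit. In contrast, exact knowledge of the linear Feynman--Kac formulae of the chain itself does not suffice. The exponents are absolute but very large.
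\end{abstract}

\noindent{\bf Key-words:} Snell envelope, Dynkin game, risk sensitive stopping, particle model, rare events

\section{Introduction}

The lower Snell envelope is the value of the problem of choosing a stopping time $\tau$ to minimize
$$
\EE\Big(g_\tau(X_\tau)\prod_{p=0}^{\tau-1}G_p(X_p)\Big)\ ,
$$
where $(X_k)_{0\le k\le n}$ is a Markov chain and the criteria $G_p$ are nonnegative. When $G_p$ is the exponential of a running cost, this is risk sensitive stopping~\cite{jps}. A second player, who receives the payment, may also be allowed to stop and claim a smaller amount $f_k(X_k)\prod_{p<k}G_p(X_p)$. We then have a Dynkin game, such as a game option~\cite{kifer} with a stochastic interest rate of either sign and with knock-out features.

Let $M_k$ be the transition of the chain from $E_{k-1}$ into $E_k$, and put $Q_{k+1}(x,dy)=G_k(x)M_{k+1}(x,dy)$. We take $0\le f_k\le g_k\le\infty$, with $f_k$ finite and $f_n=g_n$. As Del Moral, Hu and Oudjane observed for the usual envelope~\cite{dho}, the product of the criteria factors out of the backward recursion on path space. The value is therefore given by
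\begin{equation}\label{back}
v_n=f_n\ ,\qquad v_k=\big(f_k\vee Q_{k+1}v_{k+1}\big)\wedge g_k\quad\textrm{for }0\le k<n\ .
\end{equation}
The lower envelope corresponds to $f_k=0$ for $k<n$, and the usual one to $g_k=\infty$ for $k<n$. Since $v_0$ may be exponentially small or large, we ask for a small \emph{relative} error.

The two obstacles identified in~\cite{dho} are the dimension and the rare events. The particle scheme proposed there extends the stochastic mesh of Broadie and Glasserman~\cite{bg}. Its error bounds involve ratios of transition densities, which typically grow exponentially with the dimension; see also~\cite{bks}. Dimension-free bounds were obtained by Goldberg and Chen~\cite{gc}. For payoffs in $[0,1]$ they reach an absolute error $\varepsilon$ at cost $\exp(O(\varepsilon^{-2}))\,n^{O(1/\varepsilon)}$. They also obtain a relative error for maximization under a moment condition, and they leave relative approximation for minimization as an open direction. The cost in~\cite{bjkk} is polynomial in $1/\varepsilon$, under a sufficiently strong discount. For \emph{linear} recursions on trees, Sinclair and Jerrum~\cite{sj} showed that an approximation within a polynomial factor can be refined to any relative accuracy in polynomial time; see~\cite{roh} for recent developments. We prove the corresponding statement for~(\ref{back}).

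The minimizing player creates a specific difficulty. Without this player, the sum $\sum_{l\ge k}Q_{k,l}f_l$ is superharmonic for $Q$ and lies between $v_k$ and $(n+1)v_k$. The associated change of measure then turns the problem into one with payoffs in $[0,1]$ and value at least $1/(n+1)$. With a minimizing player there is no such function. Every superharmonic majorant of $v$ is at least $Q_{0,n}f_n$ at time $0$, and this can exceed $v_0$ by an exponential factor even when $1/2\le f\le g\le1$. A particle system selected by the criteria then concentrates on paths which the minimizer would have stopped long before. Those paths have to be discarded, but recognizing them is the stopping problem itself.

Our main result, Theorem~\ref{main}, gives a relative error $\varepsilon$ at cost $C(n\kappa/\varepsilon)^C$, where $C$ is an absolute constant. It assumes that $v$ is known within a factor $\kappa$ at every state, and that one transition satisfies a second moment bound with constant $\kappa$. It uses no density, no mixing condition and no bound on the criteria. If $1/\kappa\le f\le g\le1$, nothing else is needed (Corollary~\ref{cor}), although the linear quantity $\EE\prod_pG_p(X_p)$ may then require exponentially many queries. The usual envelope and the games with $G\equiv1$ are included, but they are the cases in which the difficulty above is absent.

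Section~2 contains the hypotheses and the change of measure. In Section~3 we describe a particle scheme which replaces a game by one with fewer dates. It uses a branching system to locate the regions where the weights explode. Section~4 shows that the scheme almost preserves the value, and iterates it. Nested weighted samplers appear in~\cite{nls}, and calling coarse approximations more often than fine ones is the principle of multilevel Monte Carlo~\cite{giles}. In Section~5 we construct the initial approximation for games on binary paths described by circuits, using an oracle for rare events. We also show that the linear formulae of the chain itself cannot supply it.

We close with some notation. For a kernel $Q$ we write $Q\varphi(x)=\int Q(x,dy)\varphi(y)$, and $Q_{k,l}=Q_{k+1}\cdots Q_l$. For a set of states $R$ we put $Q_R\varphi=1_R\,Q(1_R\varphi)$. The exit kernel $Q^R$ is defined by $Q^R\varphi=\varphi$ outside $R$ and $Q^R\varphi=QQ^R\varphi$ on $R$. All the sets $R$ we use are left after a bounded number of steps. The \emph{cost} of an algorithm is the number of its simulated transitions, evaluations of the data, draws of uniform variables and elementary operations on real numbers. Transitions may be simulated repeatedly from any state already visited. The letter $C$ denotes absolute constants whose value may change from line to line.

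\section{Stopping games with multiplicative criteria and change of measure}

We suppose that the functions $Q_{k+1}v_{k+1}$ are finite, and that the following conditions hold at every state, for a known $\kappa\ge1$.
\begin{itemize}
\item[(H1)] A routine, counted among the data, returns at $x\in E_k$ a number $\psi$ such that $v_k(x)\le\psi\le\kappa\,v_k(x)$ with probability at least $3/4$.
\item[(H2)] For $k<n$, we have $G_k^2\,M_{k+1}(v_{k+1}^2)\le\kappa\,(v_k\vee Q_{k+1}v_{k+1})^2$.
\end{itemize}
Condition (H2) prevents the rare event from being hidden in a single transition. It holds, for instance, if each transition is uniform on at most $\kappa$ states.

The game will be transformed many times, so we need a class of objects stable under these transformations. A \emph{model} consists of a state space, a nonnegative kernel $Q$, and functions $0\le f\le v\le g\le\infty$ with $0<v<\infty$ and $0<Qv<\infty$. The functions $f$ and $g$ can be evaluated, and $v$ is the unknown. A \emph{sampler} returns, at a state $x$, a weight $W\ge0$ and a state $Y$ such that
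$$
\EE\big(W\varphi(Y)\big)=Q\varphi(x)\quad\textrm{for all }\varphi\ge0\ .
$$
Each state has a time in $\{0,\dots,n\}$. Transitions increase the time strictly until it reaches $n$, where it stays, and $f=g$ at time $n$. The model is \emph{exact} if $v=(f\vee Qv)\wedge g$. We fix an accuracy $0<\delta\le1/10$, and say that the sampler has \emph{dispersion} $\sigma\ge1$ if, at every state,
$$
\Var\big(Wv(Y)\big)\le\sigma^2\delta^2\,(Qv)^2\ .
$$

The transformed models will not be exact. Instead they will have a \emph{bracket of margin $\beta$ and width $\omega$}. By this we mean two positive functions $h^-\ge e^{-\omega}v$ and $h^+\le e^{\omega}v$ such that
$$
h^+\ge(f\vee e^{\beta}Qh^+)\wedge g\ ,\qquad h^-\le(f\vee e^{-\beta}Qh^-)\wedge g\ .
$$
Equivalently, at each state,
\begin{equation}\label{br}
\begin{array}{lll}
h^+\ge f\ ,&\textrm{and}& h^+\ge g\ \textrm{ or }\ h^+\ge e^{\beta}Qh^+\ ,\\[2pt]
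h^-\le g\ ,&\textrm{and}& h^-\le f\ \textrm{ or }\ h^-\le e^{-\beta}Qh^-\ .
\end{array}
\end{equation}
Backward induction on the time gives $h^-\le h^+$, so both functions lie between $e^{-\omega}v$ and $e^{\omega}v$. In an exact model, the functions equal to $e^{\pm\beta(n-k)}v$ at time $k$ form a bracket of margin $\beta$ and width $n\beta$. Thus $\omega/\beta$ plays the role of a horizon, and our aim is to reduce it to a constant. Brackets are used only in the analysis.

Two operations preserve the dispersion and the brackets. The first attaches a random \emph{label} to each state when it is created, the starting state included. The label is drawn with fresh randomness and is then kept as part of the state. It does not affect $f$, $g$, $v$, $h^\pm$ or the next transition. The second is a \emph{change of unit} by a positive label $\psi$. We divide $f$, $g$, $v$, $h^\pm$ by $\psi$, and replace $Q(x,dy)$ by $Q(x,dy)\psi(y)/\psi(x)$.

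Most labels will be \emph{estimates}, required to lie in an interval containing some target. If a routine achieves this with probability $3/4$, the median of $s$ runs fails with probability at most $e^{-s/8}$. Until further notice we analyze the ideal algorithm in which a failed estimate is replaced by its target. All estimates then satisfy their requirements surely. Failures are accounted for in Proposition~\ref{refine} and Theorem~\ref{main}.

We first attach the estimate $\psi$ of (H1) as a label. The next lemma connects $\psi$ to $v$ by a short sequence of games with comparable values.

\begin{lem}\label{source}
There are exact models with values $w_i$, $i\ge0$, on a common space formed by the states with $\psi>0$ and one extra terminal state of value $1$, such that on $\{\psi>0\}$
$$
w_0=g\wedge\psi\ ,\qquad w_{i+1}\le w_i\le2w_{i+1}\ ,\qquad v\le w_i\le(1+n\kappa2^{-i})\,v\ .
$$
The $i$-th sampler has bounded cost and dispersion $2^{i+1}\kappa^{3/2}/\delta$.
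\end{lem}
\begin{proof}
Put $w_i=f$ at time $n$ and, at earlier times,
$$
w_i=\big(f\vee(Qw_i+2^{-i}\psi)\big)\wedge g\wedge\psi\ .
$$
Since $f\le v\le g\wedge\psi$, the first two assertions and the bound $v\le w_i$ follow by backward induction. If $w_i\le av$ at time $k+1$ with $a\ge1$, then $w_i\le av+2^{-i}\psi\le(a+\kappa2^{-i})v$ at time $k$. This gives the remaining bound.

The model has payoffs $f$ and $g\wedge\psi$. Terminal states stay in place with weight $1$. From another state $x$, with probability $1/2$ we draw $Y$ from $M(x,\cdot)$ and put $W=2G(x)$; if $\psi(Y)=0$ we go instead to the extra state with weight $0$. With probability $1/2$ we go to the extra state with weight $2^{1-i}\psi(x)$. The mean of $Ww_i(Y)$ is at least $Qv+2^{-i}\psi\ge2^{-i}(v\vee Qv)$. By (H2) and $w_i\le\kappa v$, its second moment is at most $2\kappa^3(v\vee Qv)^2+2\cdot4^{-i}\psi^2$. The ratio to the squared mean is thus at most $4^{i+1}\kappa^3$.
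\end{proof}

A \emph{$K$-guide} for a model is a routine which returns $v(x)$ within a factor $1+K\delta$, with probability at least $3/4$, at any state $x$. From now on $\psi$ denotes the label obtained from such a guide. A selection step performs the corresponding change of measure with little noise.

\begin{lem}\label{select}
Suppose that the sampler has dispersion $\sigma$, and let $\psi$ come from a $K$-guide with $K\ge2$. After the change of unit by $\psi$, there is a sampler which uses $N=\lceil9K^4\sigma^2\rceil$ former transitions and satisfies
\begin{equation}\label{noise}
\EE(W)=q\ ,\qquad\Var(W)\le\delta^2q^2\ ,\qquad\textrm{where }q:=Q1\ .
\end{equation}
\end{lem}
\begin{proof}
Draw $N$ independent pairs $(W_j,Y_j)$ from $x$. Select $Y=Y_j$ with probability proportional to $W_j\psi(Y_j)$, arbitrarily if all these numbers vanish, and put
$$
W=\frac1{N\psi(x)}\sum_{j=1}^NW_j\psi(Y_j)\ .
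$$
This is a sampler for the new kernel. As $|\psi/v-1|\le K\delta$, the standard deviation of $W_j\psi(Y_j)$ is, in the former unit, at most $(\sigma\delta+K\delta(1+\sigma))Qv\le3K\sigma\delta\,Qv$. Its mean is at least $Qv/K$.
\end{proof}

\section{A particle scheme which removes dates}\label{scheme}

We are given a model of dispersion $\sigma$, a $K$-guide with $K\ge20$, an integer $\ell\ge K$ and a number $\nu\ge1$. Every estimate in this section, including $\psi$, is the median of $\lceil\nu K\rceil$ runs. We apply Lemma~\ref{select} and work in the new unit. With
$$
\rho=1+K^2\delta\ ,\qquad\eta=\delta/K\ ,
$$
we have $e^{\pm2\delta}v\in[1/\rho,\rho]$.

The letter $A$ will stand for a bound of the form $K^a$, and $B$ for a bound of the form $\ell^a$. The exponents $a$ are absolute and may change from line to line. In particular $A$ does not depend on $\ell$, and neither $A$ nor $B$ depends on $\sigma$, $\delta$ or $\nu$. For each fixed $j$ we have $\rho^j\le A$ and $\rho^j-1\le A\delta$.

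We cut the trajectory into windows of $\ell$ transitions by adding a counter to the state. Let $\partial$ be the set of window ends, which contains the starting state. Let $r(x)\in\{1,\dots,\ell\}$ be the number of transitions from $x$ to the next window end. We shall define regions $R_0\supset R_1\supset R_2$, disjoint from $\partial$, and remove dates only in $R_2$.

\paragraph{Locating the explosions.}
Attach an estimate $\widehat q$ of $q$ within a factor $\rho$. By~(\ref{noise}) and Chebyshev's inequality, one draw of $W$ achieves this with probability at least $3/4$. Put
$$
R_0=\{x\notin\partial:\ \rho^{-4}\le\widehat q\le\rho^4\}\ ,
$$
so that $\rho^{-5}\le q\le\rho^5$ on $R_0$. The weights can still grow exponentially over a window.

For $R\subset R_0$, the \emph{branching system on $R$} evolves as follows. A particle at $x\in R$ draws $(W,Y)$. If $Y\in R$, it has a Poisson number of children at $Y$, with mean $W$. If $Y\notin R$, it leaves a mass $W$ at $Y$. Let $T$ be the total number of particles in the system on $R_0$ started from $x$, and put
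$$
L=2\ell\rho^2\ ,\qquad\Gamma=18L^2\rho^{10}\ ,\qquad z(x)=\Gamma\big(1-\EE\,e^{-T/\Gamma}\big)\ ,
$$
with $z=0$ outside $R_0$. The ratio $z/\Gamma$ is the probability that $T$ exceeds an independent exponential variable of mean $\Gamma$. Deciding this event takes at most $\Gamma+1$ transitions on average, however large $T$ may be. We can therefore attach an estimate $\widehat z$ with $|\widehat z-z|\le1$, using $B$ transitions per run. Put
$$
R_1=\{x\in R_0:\ \widehat z\le L+1\}\ .
$$
The following lemma shows that linear problems inside $R_1$ are easy.

\begin{lem}\label{exit}
We have $\sum_{t\ge0}Q_{R_1}^t1\le4L$ on $R_1$. Let $R\subset R_1$ be determined by the labels and the payoffs. Then $|Q^R1-1|\le B\delta$. Moreover $Q^R$ has a sampler which uses at most $B$ transitions on average and satisfies $\Vert W-1\Vert_{L_2}\le B\delta$.
\end{lem}
\begin{proof}
The branching property gives, on $R_0$,
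\begin{equation}\label{z}
z=\Gamma\,\EE\Big(1-\exp\big(-(1+Wz(Y))/\Gamma\big)\Big)\ .
\end{equation}
Let $\bar z=z1_{R_1}$, so that $\bar z\le2L$. We use $z\ge\bar z$, the bound $1-e^{-s}\ge s-s^2/2$, and $\EE(W^2)\le2\rho^{10}$. On $R_1$ they give
$$
\bar z\ge1+Q\bar z-\frac{1+8L^2\rho^{10}}{\Gamma}\ge\frac12+Q\bar z\ .
$$
Iterating proves the first assertion. The second follows because $Q^R1-1=\sum_tQ_R^t(q-1)$ on $R$.

Suppose that $\ell K^2\delta\le1$. We follow one trajectory until it leaves $R$, and multiply its weights. Each factor has conditional second moment at most $\rho^{11}$, and is at conditional $L_2$ distance at most $A\delta$ from $1$. The partial products have second moment at most $\rho^{11\ell}\le e^{11}$. By telescoping, the product is at $L_2$ distance at most $\ell A\delta$ from $1$.

Suppose now that $\ell K^2\delta>1$. We run the branching system on $R$, which has at most $4L$ particles on average. Let $W$ be the total mass that it leaves, and select $Y$ in proportion to this mass. If $W=0$, let $Y$ be the exit point of one further trajectory. This is a sampler of $Q^R$. Let $s(x)$ be the variance of the total mass. Conditioning on the first transition and using the variance of a compound Poisson sum, we get
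$$
s\le Q_Rs+(\rho^5+2\rho^{10})\sup(Q^R1)^2\le Q_Rs+B\quad\textrm{on }R\ .
$$
Hence $s\le4LB$. This is enough, because $1/\delta\le B$ in the present case.
\end{proof}

\paragraph{Choosing the dates.}
The function $u=Q^{R_1}1$ satisfies $Qu=u$ on $R_1$ and $u=1$ elsewhere. By Lemma~\ref{exit}, we can attach an estimate $\widehat u$ with $|\widehat u-u|\le\eta\rho^{-3}/10$, using $B$ transitions per run. We take $\widehat u=1$ outside $R_1$, and put
$$
R_2=\{x\in R_1:\ \rho^{-3}\le\widehat u\le\rho^3\}\ .
$$
On $R_2$ we have $|\log(u/\widehat u)|\le\eta/4$ and $u\ge\rho^{-4}$.

Since $u$ is harmonic, a player who wants to stop with payoff $\lambda u$ can wait for a later date offering the same multiple of $u$. The risk is that the trajectory first leaves $R_2$, or first offers the opponent a better payoff. We keep a date with probability proportional to this risk.

For each level $\lambda\in e^{\eta\mathbb{Z}}\cap[\rho^{-5},\rho^5]$, we define an \emph{upper pair} and a \emph{lower pair} of disjoint sets $(S,F)$ by
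$$
\begin{array}{lll}
\textrm{upper:}&S=R_2\cap\{\lambda e^{-\eta}<g/\widehat u\le\lambda\}\ ,&F=R_2^c\cup\{f>\lambda e^{\eta}\widehat u\}\ ,\\[3pt]
\textrm{lower:}&S=R_2\cap\{\lambda\le f/\widehat u<\lambda e^{\eta}\}\ ,&F=R_2^c\cup\{g<\lambda e^{-\eta}\widehat u\}\ .
\end{array}
$$
There are at most $20K^3+2$ pairs. The penalty for entering $F$ is
$$
\chi=\rho^6(|\widehat u-1|+\eta)+\rho^7-1\ .
$$
We have $\chi\le B\delta$ everywhere and $\chi\le A\delta$ on $R_2\cup\partial$. For $\lambda'\in[\rho^{-6},\rho^6]$ we have $|\lambda'u-1|\le\rho^6|u-1|+\rho^6-1$, and hence
\begin{equation}\label{penalty}
\lambda'u+\chi\ge\rho\ ,\qquad\lambda'u-\chi\le1/\rho\ .
\end{equation}
For each pair let $\pi=Q^{(S\cup F)^c}(\chi1_F)$, so that $0\le\pi\le B\delta$. The risk at a state is
$$
\mathcal{R}=\sum_{(S,F)}1_S\,Q\pi\ .
$$
One transition followed by the sampler of Lemma~\ref{exit} estimates $Q\pi$ on $S$ without bias and with second moment at most $B\delta^2$. Put $\zeta=\eta\rho^{-5}/2$. Using $B$ transitions per run, we attach an estimate $\widehat{\mathcal{R}}$ lying between $\mathcal{R}$ and $\mathcal{R}+\zeta\rho^{-4}/\ell$. The last label is a coin which \emph{keeps} a state of $R_2$ with probability $p=1\wedge(\rho^4\widehat{\mathcal{R}}/\zeta)$. On $R_2$ we thus have
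\begin{equation}\label{keep}
1\wedge\frac{\mathcal{R}}{\zeta u}\ \le\ p\ \le\ \frac{A\,\mathcal{R}}{\delta}+\frac1\ell\ .
\end{equation}

Let $D$ be the union of $R_2^c$ and the kept states. The \emph{reduced model} has state space $D$, the same functions $f$, $g$, $v$, and the kernel
$$
Q'=Q\,Q^{D^c}\ .
$$
In other words, both players may now stop only in $D$. Its sampler is one transition followed by the sampler of Lemma~\ref{exit} for $R=D^c$.

\begin{lem}\label{cost}
The reduced model has dispersion $B$. One of its transitions, or the labelling of its starting state, uses on average at most $(\nu\sigma\ell)^C$ transitions of the former model, calls to the guide, estimates and other operations.
\end{lem}
\begin{proof}
Let $W_1$ and $W_2$ be the two successive weights. By~(\ref{noise}), Lemma~\ref{exit} and $|v-1|\le K\delta$, we have $\Vert W_1W_2v(Y)/q-1\Vert_{L_2}\le B\delta$. On $D^c$,
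$$
\rho^{-4}\le u=Q^{D^c}u\le B\,Q^{D^c}1\ ,
$$
so the mean of $W_1W_2v(Y)/q$ is at least $1/B$. This gives the dispersion. The construction has a fixed number of layers. Each one calls the preceding ones at most $(\nu\sigma\ell)^C$ times on average, uniformly in the state.
\end{proof}

\section{Convergence and complexity analysis}

We first show that the reduced model has a bracket with a larger margin. Suppose that the given model has a bracket of width $\omega\le\delta$ and margin $\beta\le\alpha$, where $\alpha:=\eta/\ell$. We keep the unit and the labels of Section~\ref{scheme}.

Let $h$ be either $h^+$ or $h^-$, so that $e^{\pm\delta}h\in[1/\rho,\rho]$. Let $Z$ be the set $\{h\ge g\}$ in the first case, and $\{h\le f\}$ in the second. Put
$$
\gamma=\frac{Qh}{h}\ ,\qquad P(x,dy)=\frac{Q(x,dy)h(y)}{Qh(x)}\ ,\qquad\textrm{so that}\quad\frac{Q\varphi}{h}=\gamma\,P\Big(\frac\varphi h\Big)\ .
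$$
In this section $(X_t)$ denotes the Markov chain with transition $P$. By~(\ref{br}), outside $Z$ we have $f\le h\le g$, with $\log\gamma\le-\beta$ for $h^+$ and $\log\gamma\ge\beta$ for $h^-$. We measure the slack in the bracket by
$$
d=1\ \textrm{ on }Z\ ,\qquad d=1\wedge\frac{|\log\gamma|}{\alpha}\ \textrm{ outside }Z\ ,\qquad\Theta(x)=\EE_x\sum_{t<r(x)}d(X_t)\ .
$$
Since $\gamma/q\in[\rho^{-2},\rho^2]$, we have
\begin{equation}\label{d}
d\ge\beta/\alpha\ ,\qquad1\wedge|\gamma-1|\le d\ ,\qquad|\gamma-1|\le A\delta\,d\ \textrm{ on }R_0\ .
\end{equation}
For every stopping time $\tau$, the Markov property gives
\begin{equation}\label{theta}
\EE_x\big(\Theta(X_\tau)1_{\tau<r(x)}\big)\le\Theta(x)\ .
\end{equation}
Finally, let $H(x)=\EE_x\big(1/h(X_{r(x)})\big)$. The sequence $H_t=H(X_t)$ for $t<r(x)$, completed by $H_{r(x)}=1/h(X_{r(x)})$, is a martingale with values in $[1/\rho,\rho]$.

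The next lemma says that the tests of Section~\ref{scheme} exclude a state only when the bracket has some slack in the rest of the window.

\begin{lem}\label{good}
There is $\theta\in[1/B,1)$ with the following property. Call a state $x\notin\partial$ \emph{good} if $\Theta(x)\le\theta$. Every good state belongs to $R_2\setminus Z$ and satisfies $|\log(\widehat u/(hH))|\le\eta/4$.
\end{lem}
\begin{proof}
We first check that
\begin{equation}\label{outside}
\Theta\ge1/B\quad\textrm{outside }\partial\cup R_1\ .
\end{equation}
Outside $\partial\cup R_0$ we have $q\notin[\rho^{-3},\rho^3]$, hence $|\log\gamma|\ge\log\rho\ge\alpha$ and $d=1$. Next,~(\ref{z}) gives $z\le1+Qz$, so that $z/h\le\rho+\gamma P(z/h)$. As $0\le z/h\le\rho\Gamma$, it follows from~(\ref{d}) that
$$
z/h-P(z/h)\le\rho+\rho\Gamma d\ .
$$
We sum this up to the window end, where $z=0$, and obtain $z\le\rho^2(\ell+\Gamma\Theta)$. On $R_0\setminus R_1$ we have $z>L=2\ell\rho^2$, so $\Theta>\ell/\Gamma$. This proves~(\ref{outside}).

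Let $x\notin\partial$ and let $\tau\ge0$ be the exit time from $R_1$. On $R_1$ we have $u/h=\gamma P(u/h)$, hence $|u/h-P(u/h)|\le B\delta\,d$. Therefore $(u/h)(x)$ differs from $\EE_x(1/h(X_\tau))$ by at most $B\delta\,\Theta(x)$. This expectation differs from $H(x)$ by at most $(\rho-1/\rho)\PP_x(\tau<r(x))$. By~(\ref{theta}) and~(\ref{outside}), we conclude that
$$
|u/h-H|\le B\delta\,\Theta\quad\textrm{outside }\partial\ .
$$
For a suitable $\theta\ge1/B$, a good state thus belongs to $R_1$ and satisfies $|\widehat u/(hH)-1|\le\eta/5$. It belongs to $R_2$ because $hH\in[\rho^{-2},\rho^2]$. It is outside $Z$ because $d\le\Theta<1$.
\end{proof}

We now count the dates that remain. Put $\Na(x)=\EE_x\sum_{t<r(x)}1_D(X_t)$. The point of the next bound is that its first term does not depend on the length of the window.

\begin{lem}\label{count}
On $\partial$ we have $\Na\le A+B\,\Theta$.
\end{lem}
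\begin{proof}
Fix a pair $(S,F)$ of level $\lambda$, and let $x\in S$ and $y\in F$ be good states. Both satisfy $f\le h\le g$. For an upper pair, Lemma~\ref{good} gives $\lambda H(x)\ge e^{-\eta/4}$ and $\lambda H(y)\le e^{-3\eta/4}$. For a lower pair it gives $\lambda H(x)\le e^{\eta/4}$ and $\lambda H(y)\ge e^{3\eta/4}$. In both cases,
\begin{equation}\label{gap}
|H(y)-H(x)|\ge\delta/A\ .
\end{equation}
Start the chain at a good $x\in S$, and let $\tau\le r(x)$ be the first time $t\ge1$ at which it is in $S\cup F$. We have $\pi=Q\pi$ outside $S\cup F$, and $\pi\le B\delta$. Summing the drifts as in the previous proof, we obtain
$$
\frac{Q\pi(x)}{h(x)}\le\EE_x\Big(\frac{\chi1_F}{h}(X_\tau)\Big)+B\delta\,\Theta(x)\ .
$$
If $X_\tau$ is a window end or a good state, then $\chi(X_\tau)\le A\delta$. Otherwise $\chi(X_\tau)\le B\delta\,\Theta(X_\tau)$. Using~(\ref{theta}),~(\ref{gap}) and Chebyshev's inequality for the martingale $H_t$, we get
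\begin{equation}\label{risk}
\frac{Q\pi(x)}{\delta}\le A\,\PP_x(\tau=r(x))+\frac{A}{\delta^2}\,\EE_x\sum_{t<\tau}(H_{t+1}-H_t)^2+B\,\Theta(x)\ .
\end{equation}

Now start from $x\in\partial$, and sum~(\ref{risk}) over the good visits to $S$ during the window. The time intervals attached to distinct visits do not overlap, and at most one of them reaches the window end. The expected quadratic variation of $H$ over the window is at most $(\rho-1/\rho)^2\le A\delta^2$. By~(\ref{theta}), the expected sum is therefore at most $A+\ell B\,\Theta(x)$.

There are at most $A$ pairs. Since $h$ does not depend on the coin, a state of $R_2$ is kept with conditional probability $p$ under $P$ as well. By~(\ref{keep}), the expected number of good states kept in the window is at most $A+B\,\Theta(x)$. The expected number of other states in the window is at most $1+\ell\,\Theta(x)/\theta$.
\end{proof}

We can now fix the parameters. With the bounds $A$ and $B$ of Lemma~\ref{count}, we choose first an absolute constant $b$, and then an absolute constant $c\ge2$, such that for all $K\ge20$
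\begin{equation}\label{choice}
\ell:=\lceil K^b\rceil\ge8KA\ ,\qquad K^c\ge8K^2\ell B\ .
\end{equation}

\begin{prop}\label{margin}
If a model has a bracket of margin $\beta=\delta K^{-c}$ and width $\omega\le\delta$, then the reduced model has a bracket of margin $\beta'=K\beta$ and width $\omega+10\delta/K$.
\end{prop}
\begin{proof}
Upper signs refer to $h=h^+$ and to upper pairs. Lower signs refer to $h=h^-$ and to lower pairs.

\smallskip\noindent\emph{Step 1: moving the slack to the dates in $D$.}
By~(\ref{choice}) we have $2\beta'B\le\alpha/4$. In particular $\beta\le\alpha$ and $\beta'\ell\le\eta/8$. On $\partial$,~(\ref{d}) gives $\Theta\ge\ell\beta/\alpha$, so that $2\beta'A\le\alpha\Theta/4$. By Lemma~\ref{count}, the function
$$
\xi=\eta+2\beta'\Na-\alpha\Theta/2
$$
is therefore at most $\eta$ on $\partial$. It takes its values in $[0,2\eta]$, and
$$
\xi-P\xi\ge2\beta'1_D-\alpha d/2\ .
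$$
Indeed, this is an equality where $r>1$, and it follows from the bound on $\partial$ where $r=1$. Put $h_1=e^{\pm6\eta}(1\pm\xi)h$. Then $|\log(h_1/h)|\le10\eta\le\delta$, so $h_1\in[1/\rho,\rho]$. Outside $Z$ we have $\pm\log\gamma\le-\alpha d$. With the denominator $m=1+\xi$ in the upper case and $m=1-P\xi$ in the lower case, this yields
\begin{equation}\label{h1}
\pm\log\frac{Qh_1}{h_1}\le-\alpha d+\frac{P\xi-\xi}{m}\le-\beta'1_D\quad\textrm{outside }Z\ ,
\end{equation}
because $1/2\le m\le2$.

\smallskip\noindent\emph{Step 2: the price of waiting.}
It remains to treat the states of $Z\setminus D$, where stopping is no longer allowed. For a pair $(S,F)$ of level $\lambda$, define
$$
\Pi=\chi\ \textrm{ on }F\ ,\qquad\Pi=0\ \textrm{ on }S\cap D\ ,\qquad\Pi=Q\pi+\zeta u\ \textrm{ elsewhere.}
$$
Outside $S$ we have $\Pi\le\pi+\zeta u$. On $S$, the average of $\Pi$ over the coin is $(1-p)(Q\pi+\zeta u)$, which is at most $\zeta u$ by~(\ref{keep}). Hence $Q\Pi\le Q\pi+\zeta Qu$. As $Qu=u$ outside $F$, we obtain
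\begin{equation}\label{Pi}
Q\Pi\le\Pi\quad\textrm{outside }F\cup(S\cap D)\ .
\end{equation}
On $S\setminus D$ we have $p<1$, so~(\ref{keep}) also gives $\Pi\le2\zeta u\le\eta\lambda u$. Put
$$
\bar J=\lambda e^{\pm2\eta}u\pm\Pi\ \textrm{ everywhere,}\qquad J=e^{\pm\beta'r}\bar J\ \textrm{ outside }F\ .
$$
We use the definition of the pairs, $\beta'\ell\le\eta/8$, and $|\log(u/\widehat u)|\le\eta/4$ on $R_2$. They give
\begin{equation}\label{J}
\begin{array}{llll}
\textrm{upper:}&J\ge f\textrm{ outside }F\ ,&J\ge g\textrm{ on }S\cap D\ ,&J\le e^{6\eta}g\textrm{ on }S\setminus D\ ,\\[2pt]
\textrm{lower:}&J\le g\textrm{ outside }F\ ,&J\le f\textrm{ on }S\cap D\ ,&J\ge e^{-6\eta}f\textrm{ on }S\setminus D\ .
\end{array}
\end{equation}

\smallskip\noindent\emph{Step 3: the upper function.}
Let $h'(x)$ be the minimum of $h_1(x)$ and of the numbers $J(x)$, over the upper pairs with $x\notin F$. Then $h'>0$ and $h'\ge f$. We claim that at every state $x$,
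\begin{equation}\label{claim}
\big(x\in D\textrm{ and }h'\ge g\big)\qquad\textrm{or}\qquad h'\ge e^{\beta'1_D}Qh'\ .
\end{equation}
Suppose first that $h'(x)=J(x)$ for some pair. If $x\in S\cap D$, the first alternative holds by~(\ref{J}). Otherwise, every successor $y$ of $x$ satisfies $h'(y)\le e^{\beta'(r(x)-1)}\bar J(y)$. For $y\notin F$ this follows from the definition of $h'$. For $y\in F$ it follows from $h'\le\rho$ and~(\ref{penalty}). By~(\ref{Pi}), we get $Qh'(x)\le e^{-\beta'}J(x)$, which implies the second alternative.

Suppose next that the minimum is attained only by $h_1(x)$. If $x\notin Z$, the second alternative follows from~(\ref{h1}) and $h'\le h_1$. If $x\in Z\cap D$, the first one holds. The case $x\in Z\setminus D$ cannot occur. Indeed, we would then have $x\in R_2$ and $v\le g\le h$, so $g/\widehat u\in[\rho^{-4},\rho^4]$. Thus $x$ would belong to $S$ for some upper pair, and~(\ref{J}) would give $J\le e^{6\eta}h\le h_1$. This proves~(\ref{claim}).

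In particular $h'\ge Qh'$ outside $D$, so that $Q^{D^c}h'\le h'$ and $Q'h'\le Qh'$. On $D$,~(\ref{claim}) is then the first line of~(\ref{br}) for $Q'$ and $\beta'$.

\smallskip\noindent\emph{Step 4: the lower function.}
Let $h'$ be the maximum of $h_1$ and of the functions $J$ of the lower pairs, where they are defined. Then $1/\rho\le h'\le g$. For a successor $y$ of $x\notin F$ we have $h'(y)\ge e^{-\beta'(r(x)-1)}\bar J(y)$, since on $F$ the bound~(\ref{penalty}) gives $h'\ge1/\rho\ge\bar J\vee0$. A state of $Z\setminus D$ satisfies $h\le f\le v$, so it belongs to $S$ for a lower pair, and there $J\ge e^{-6\eta}h\ge h_1$. The cases of Step~3 now show that at every state, either $x\in D$ and $h'\le f$, or $h'\le e^{-\beta'1_D}Qh'$. Hence $Q'h'\ge Qh'$, and the second line of~(\ref{br}) holds on $D$. The bound on the width comes from $|\log(h_1/h)|\le10\eta$.
\end{proof}

We next iterate the reduction. In the resulting bound, the number of calls to a guide depends only on its own parameter $K$, and not on $n$ or $\delta$.

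\begin{prop}\label{refine}
There is an absolute constant $K_0\ge40$ with the following property. Put $K_j=K_0^{(c/(c-1))^j}$. Consider an exact model of dispersion $\sigma$ whose sampler has bounded cost, and let $m\ge1$ be the first index with $K_m\ge2n\vee\sigma$. Suppose that we have a $K_j$-guide of cost at most $t_j$ for each $j\le m$. Then, at any state, $v$ can be computed within a factor $e^{\delta}$, with probability at least $3/4$, at cost at most
\begin{equation}\label{budget}
C\sum_{j=0}^mK_j^C\,(1+t_j)\ .
\end{equation}
\end{prop}
\begin{proof}
Choose $K_0$ so that $\sum_j10/K_j\le1/2$. The exact model has a bracket of margin $\delta K_m^{-c}$ and width $\delta/2$. We reduce it successively with the parameters $K_m,\dots,K_1$. Since $K_j^{c-1}=K_{j-1}^c$, Proposition~\ref{margin} applies at each stage. The last model has a bracket $h^\pm$ of margin $\beta=\delta K_0^{-c}$ and width $\delta$. By Lemma~\ref{cost}, its dispersion is bounded by an absolute constant.

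We solve the last model by a bounded number of iterations. Let $\psi_0$ be the label given by the $K_0$-guide. Define successive labels $\psi_{i+1}=(f\vee y_i)\wedge g$, where $y_i$ estimates $Q\psi_i$ within a factor $e^{\beta/2}$. These estimates are medians of $\lceil\nu K_0\rceil$ runs. By induction, the definition of a bracket gives
$$
e^{-a_i}h^-\le\psi_i\le e^{a_i}h^+\ ,\qquad a_i=\big((K_0+1)\delta-i\beta/2\big)\vee0\ .
$$
In particular $|\log(\psi_i/v)|\le C\delta$. As in Lemma~\ref{select}, the relative standard deviation of $W\psi_i(Y)$ is then at most $C\delta$, so a bounded number of transitions suffices for each run. After a bounded number of iterations we have $a_i=0$, and $\psi_i$ is within a factor $e^\delta$ of $v$. We return its value at the starting state, converted to the original unit.

These iterations use at most $C\nu^C$ transitions of the last model, estimates and calls to the $K_0$-guide. The model entering the stage of parameter $K_j$ has dispersion at most $K_j^C$. Moreover $K_1\cdots K_j\le K_j^c$. By Lemma~\ref{cost}, the expected number of transitions, estimates, calls to the guide and other operations at that stage is at most
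$$
C\nu^{C(j+1)}K_j^C\ .
$$
The probability that some estimate fails in the ideal algorithm is thus at most
$$
\sum_{j\ge0}C\nu^{C(j+1)}K_j^C\,e^{-\nu K_j/8}\ .
$$
Since $K_j$ grows doubly exponentially, this is below $1/8$ for a large absolute constant $\nu$. For the same reason, with this $\nu$, the factor $\nu^{C(j+1)}$ is at most a constant times $K_j$. The expected cost of the ideal algorithm is therefore bounded by an expression of the form~(\ref{budget}). The actual algorithm coincides with the ideal one until the first failure. We interrupt it when its cost exceeds eight times that bound, which adds at most $1/8$ to the probability of error.
\end{proof}

Combining this proposition with Lemma~\ref{source} gives our main result.

\begin{thm}\label{main}
Assume (H1) and (H2), and let $0<\varepsilon<1$. There is an algorithm which, given $k\le n$ and $x\in E_k$, returns a number $\widehat v_k(x)$ such that
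$$
\PP\big(|\widehat v_k(x)-v_k(x)|\le\varepsilon\,v_k(x)\big)\ge2/3\ ,
$$
at cost at most $C(n\kappa/\varepsilon)^C$. The constant $C$ does not depend on the state spaces, the transitions, the payoffs or the criteria.
\end{thm}
\begin{proof}
If the estimate of (H1) at $x$ is zero, we return zero. Otherwise we use the models of Lemma~\ref{source}. Put
$$
I=\lceil\log_2(4n\kappa/\varepsilon)\rceil\ ,\qquad\delta_i=2^{-(i-I)^+}/10\ .
$$
For $0\le i\le2I$ we construct a routine $\mathcal{A}_i$, of cost $T_i$, which returns $w_{i\wedge I}$ within a factor $e^{\delta_i}$ with probability at least $3/4$. The routine $\mathcal{A}_0$ evaluates the known function $w_0$.

Let $i'<i$ and $s=(i\wedge I)-(i'\wedge I)$. The routine $\mathcal{A}_{i'}$ returns $w_{i\wedge I}$ within a factor $2^se^{\delta_{i'}}$. If $s=0$, this is at most $1+2\cdot2^{i-i'}\delta_i$. If $s>0$, it is at most $2^{s+1}=20\cdot2^{i-i'}\delta_i$. Thus $\mathcal{A}_{i'}$ is a $K$-guide for $w_{i\wedge I}$, at accuracy $\delta_i$, as soon as $K\ge20\cdot2^{i-i'}$.

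We define $\mathcal{A}_i$ by Proposition~\ref{refine}, taking $\mathcal{A}_{(i-s_j)^+}$ as the $K_j$-guide, where $s_j=\lfloor\log_2(K_j/20)\rfloor\ge1$. The dispersions, and hence the numbers $K_m$, are at most $C(n\kappa/\varepsilon)^C$. Therefore
$$
T_i\le\Lambda+\sum_{j:\,s_j\le i}CK_j^C\,T_{i-s_j}\ ,\qquad\Lambda=C(n\kappa/\varepsilon)^C\ .
$$
Since $K_j\le2^{7s_j}$, there is an absolute constant $\Omega\ge1$ such that $\sum_jCK_j^C\Omega^{-s_j}\le1/2$. By induction $T_i\le2\Lambda\Omega^i$, so $T_{2I}\le C(n\kappa/\varepsilon)^C$.

We have $\delta_{2I}\le\varepsilon/40$ and $v\le w_I\le(1+\varepsilon/4)v$. Hence $\mathcal{A}_{2I}$ has relative error at most $\varepsilon$ with probability at least $3/4$. Finally, we compute each label coming from (H1) as the median of $\lceil8\log(12(T_{2I}+1))\rceil$ runs. The probability that one of these labels fails is then at most $1/12$.
\end{proof}

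When the value function stays in a fixed range, a constant satisfies (H1).

\begin{cor}\label{cor}
Suppose that $1/\kappa\le f_k\le g_k\le1$ for all $k$, or more generally that $1/\kappa\le v_k\le1$ for all $k$. For every Markov chain and all finite nonnegative criteria $G_k$, the value can be computed with relative error $\varepsilon$, with probability at least $2/3$, at cost $C(n\kappa/\varepsilon)^C$. Only simulations of the chain and evaluations of $f$, $g$ and $G$ are required.
\end{cor}
\begin{proof}
Condition (H1) holds with $\psi=1$, and (H2) follows from $M(v^2)\le Mv\le\kappa(Mv)^2$.
\end{proof}

\noindent{\bf Remarks :}
Condition (H1) is also necessary, in the sense that the conclusion of Theorem~\ref{main} with $\varepsilon=1/3$ provides it with $\kappa=2$. Consider a family of games satisfying (H2) with a polynomial constant. Either its value functions can be approximated at all states to every relative accuracy in polynomial time, or they cannot be so approximated within any polynomial factor. This addresses the question of~\cite{gc} on minimization, for such families.

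We have not tried to make $C$ small, and the value given by the proof is far too large for numerical use. The scheme also makes no claim on the sign of its bias.

\section{Comparison with linear rare event problems}

We now ask where (H1) can come from when the value ranges over exponentially many scales. Take $E_k=\{0,1\}^k$, with each transition appending a fair bit. Suppose that $f$, $g$ and $G$ are finite rational valued functions of the path, computed in binary by Boolean circuits. Let $\mathbf{s}\ge n$ be the size of this description.

A \emph{rare event oracle} receives a circuit whose inputs are fair bits, and returns the probability that it outputs $1$ within a factor $2$. This task is a particular game, with $G=1$, $f_k=0$ and $g_k=1$ for $k<n$. The next theorem shows that the general game is no harder. Its proof only asks the oracle whether a probability is zero, so it is a counterpart for stopping games of Stockmeyer's theorem on approximate counting~\cite{stock}. We combine the hashing idea of that theorem with the second moment method of Lyons for percolation on trees~\cite{lyons}.

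\begin{thm}\label{oracle}
For every game on binary paths described by circuits, $v_0$ can be computed with relative error $\varepsilon$, with probability at least $2/3$, using $C(\mathbf{s}/\varepsilon)^C$ operations and calls to a rare event oracle.
\end{thm}
\begin{proof}
Multiply $f_k$, $g_k$ and $v_k$ by $2^{-k}\prod_{p<k}G_p$, and call the results $\mathbf{f}$, $\mathbf{g}$ and $\mathbf{v}$. Then
$$
\mathbf{v}(x)=\big(\mathbf{f}(x)\vee(\mathbf{v}(x0)+\mathbf{v}(x1))\big)\wedge\mathbf{g}(x)\ .
$$
This is a game with criteria equal to $2$ and the same initial value, and (H2) holds with constant $2$. By Theorem~\ref{main}, it is enough to provide (H1) with $\kappa\le Cn^2$. We do so at the root; the construction applies to any subtree.

Round the nonzero payoffs up to powers of two, which changes $\mathbf{v}$ by a factor at most $2$. They then lie in $[2^{-a},2^a]$, with $a$ polynomial in $\mathbf{s}$. Put $\mathbf{w}=\mathbf{g}$ on the leaves and
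$$
\mathbf{w}(x)=\big(\mathbf{f}(x)+\mathbf{w}(x0)+\mathbf{w}(x1)\big)\wedge\mathbf{g}(x)
$$
elsewhere. By induction, $\mathbf{v}\le\mathbf{w}\le(n-k+1)\mathbf{v}$ at time $k$. Let $w$ be the value of $\mathbf{w}$ at the root.

Fix a power of two $t\in[2^{-a},2^a]$. Let $\mu(x)$ be the minimum of $1$ and of the ratios $\mathbf{g}(y)/t$ over the ancestors $y$ of $x$, including $x$. Give two coins to each node $x$. The first declares it open with probability $\mu(x)/\mu(x^-)$, where $x^-$ is its parent and $\mu(x^-)=1$ at the root. The second declares it winning with probability $1\wedge(\mathbf{f}(x)/(t\mu(x)))$. Both probabilities are taken to be zero if $\mu(x)=0$. A node \emph{succeeds} if it is winning and all its ancestors, itself included, are open. This has probability $p(x)=\mu(x)\wedge(\mathbf{f}(x)/t)$.

Let $p_t$ be the probability that some node succeeds. We claim that
\begin{equation}\label{perc}
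\frac{w\wedge t}{(n+2)\,t}\le p_t\le\frac wt\ ,
\end{equation}
provided that any $2n+4$ of the coins are independent.

For the upper bound, cut each branch at its first node with $\mathbf{w}=\mathbf{g}$. Then $w$ is the sum of $\mathbf{g}$ over the cut and of $\mathbf{f}$ over the earlier nodes. A success requires either a successful earlier node or an open path to the cut. The union bound gives $p_t\le w/t$.

For the lower bound, suppose that $w>0$. The recursion for $\mathbf{w}$ allows us to distribute a total mass $w\wedge t$ over the tree so that each node carries a mass $m(x)\le\mathbf{f}(x)$, and the subtree of $x$ carries a mass $\bar m(x)\le\mathbf{g}(x)$. It follows that $\bar m\le t\mu$ and $m\le tp$. Let $U$ be the sum of $m(x)/p(x)$ over the successful nodes, so that $\EE(U)=w\wedge t$. Two distinct nodes $x$, $x'$ with last common ancestor $y$ both succeed with probability $p(x)p(x')/\mu(y)$. Omitting the terms with zero mass, we get
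$$
\EE(U^2)\le\sum_x\frac{m(x)^2}{p(x)}+\sum_y\frac{\bar m(y)^2}{\mu(y)}\le(n+2)\,t\,(w\wedge t)\ .
$$
The Cauchy--Schwarz inequality now gives~(\ref{perc}).

All the coin probabilities are dyadic, with polynomially many digits. We generate the coins from the values, at distinct points, of a random polynomial of degree less than $2n+4$ over a field of characteristic two whose elements have polynomially many bits. Once the polynomial is drawn, the success of a given node is decided by a circuit of polynomial size. One call to the oracle then tells whether some node succeeds.

By repetition, we estimate all the $2a+1$ numbers $p_t$ within $1/(4(n+2))$, with probability at least $3/4$. Let $t^*$ be the largest $t$ whose estimate is at least $1/(2(n+2))$, and let $t^*=0$ if there is none. Since $w=0$ or $w\in[2^{-a},2^a]$, the bounds~(\ref{perc}) give $w/2\le t^*\le4(n+2)w$. Thus $\psi=2t^*$ satisfies (H1) with $\kappa\le Cn^2$.
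\end{proof}

The event submitted to the oracle concerns a whole branching population. One might hope that events concerning a single trajectory would be enough. Define the \emph{linear oracle} of a game as the one which, at a given state, returns the exact law of the sequence $(f_l,g_l,G_l)(X_l)$ along the chain started there. It provides all the functions $Q_{k,l}f_l$, and hence gives (H1) with $\kappa=n+1$ for the usual Snell envelope. The last proposition shows that, with a minimizing player, neither of the linear and nonlinear problems controls the other.

\begin{prop}
In the two statements below the chain appends fair bits, and the data are accessible only through queries at states.
\begin{itemize}
\item[(i)] Let $m\ge2$ be even and $n=3m+1$. There is a family of lower Snell envelopes with $0\le G\le2$ for which approximating $v_0$ within a factor less than $2^{m/4}$, with probability $2/3$, requires $2^{m/2}/3$ calls to the linear oracle.
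\item[(ii)] Let $n=2m$. There is a family of games with $1/2\le f\le g\le1$ and $1\le G\le8$ for which approximating $\EE\prod_{p<n}G_p(X_p)$ within a factor less than $2^m$, with probability $2/3$, requires $2^m/3$ evaluations of the data.
\end{itemize}
\end{prop}
\begin{proof}
(i) Write the first $3m$ bits as three words $a$, $b$, $b'$ of length $m$, and let $\mathcal{W}$ be a set of words. Stopping costs $1$ at times $2m$ and $n$, and is forbidden at other times. Put $G_k=1$ for $k\le2m$. For $1\le i\le m$, put $G_{2m+i}=2b'_i$ if $a\in\mathcal{W}$, and $G_{2m+i}=2b_i$ otherwise.

If $a\in\mathcal{W}$, then $v_m=1$. If $a\notin\mathcal{W}$, the future criteria are known at time $2m$, and $v_m=2^{-m}$. Thus $v_0=2^{-m}$ when $\mathcal{W}$ is empty, and $v_0\ge2^{-m/2}$ when it has $2^{m/2}$ elements. At times $k\le m$, the answer of the oracle does not depend on $\mathcal{W}$. At later times it depends on $\mathcal{W}$ only through whether the word $a$ of the queried state belongs to it.

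Choose $\mathcal{W}$ uniformly among the sets of size $2^{m/2}$. An algorithm making $T$ calls has the same run as for the empty set, except with probability at most $T2^{-m/2}$. No output is correct in both cases, so this probability must be at least $1/3$.

(ii) Take $f=1/2$ and $g=1$ before time $n$, and $f_n=g_n=1$. Compare $G\equiv1$ with the criteria equal to $8$ on the subtree of one uniformly chosen node of time $m$, and to $1$ elsewhere. The expected product is $1$ in the first case and at least $4^m$ in the second. With $T$ evaluations, the two runs differ with probability at most $T2^{-m}$. We conclude as in (i).
\end{proof}

\end{document}
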